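# Causal Decomposition from Heterogeneous Groups without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjusted effect measures how much of a health disparity disappears when a mediator is given the distribution it has in an advantaged group. Computing it requires an admissible set, and existing ways of learning this set from heterogeneous groups rely on faithfulness conditions that cannot be checked. We replace these conditions by observable conditions on the mediator alone. If there is no hidden confounding and causal mechanisms change independently across groups, then $d(d-1)/2$ independence tests on $d$ variables produce a canonical covariate set. This set is admissible whenever the mediator's conditional distribution satisfies overlap and completeness. The variables may be discrete or continuous, and no functional form is assumed. A second theorem allows hidden confounding and dependent changes among all variables other than the mediator. For discrete variables, we also determine how many groups are needed. If the mediator's conditional distributions have between-group variance at least $\kappa$, then $\exp(\Theta(1/\kappa))$ groups are necessary and sufficient, however weak or cancelling the causal effects are. For a mediator–outcome pair of unknown direction, the minimax error with $K$ groups has order $(\log K)^{-1/2}$.

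## 1 Introduction

Policies against health disparities act on mediators such as income, employment or insurance. Sun, Zheng and Weinstein (2023) evaluate such a policy by its *adjusted effect*: the change in the disadvantaged group's mean outcome when its mediator is redrawn from the advantaged group's distribution. They point out that the covariates to adjust for are rarely known, and propose to learn them from the heterogeneity among groups.

Their guarantee rests on two faithfulness conditions. The first excludes cancellations among causal paths. The second, due to Huang et al. (2020), states that factors change dependently across groups whenever the distribution is factorized in the wrong direction. This comes close to assuming that the causal direction is identifiable. Both conditions refer to the unknown graph, so neither can be checked. Moreover, guarantees based on faithfulness are not uniform (Robins et al., 2003). We therefore ask: *does heterogeneity determine the disparity reduction without any faithfulness condition, and how many groups does it take?*

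**Our Contributions.** We give three answers.

**i)** We construct a canonical covariate set with quadratically many tests and prove that it is admissible under two observable conditions on the mediator (Thm. 5.1). Neither condition can be dropped. For a binary mediator, they only require that its prevalence in each covariate stratum is neither constant nor Beta distributed across groups.

**ii)** We identify the mediator's mechanism when it is the only mechanism known to be unconfounded and to vary freely of the rest (Thm. 5.2).

**iii)** We give a uniformly consistent estimator, together with lower bounds that match its requirement on the number of groups up to a constant in the exponent (Thm. 6.1).

The results depend on a special feature of the adjusted effect. Heterogeneity can fail to orient an edge, even under overlap. We show that when this happens for a pair of variables, the adjusted effect of one on the other is zero.

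**Organization.** Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 states the problem, Sec. 5 gives the identifiability results, and Sec. 6 treats estimation. Sec. 7 concludes. All proofs are in Appendix A.

## 2 Related Work

Decompositions of disparities usually take an admissible set as given (Jackson and VanderWeele, 2018; Yu and Elwert, 2023). Methods that learn one, such as Entner et al. (2013) and Sun et al. (2023), assume faithfulness. Independent changes of mechanisms were used to orient edges by Ghassami et al. (2018) and Huang et al. (2020). Guo et al. (2023) expressed them as conditional independences between individuals of the same group, and identified the graph when the exchangeable process is faithful. We use their conditional independences in one step of our proof. Reizinger et al. (2025) weakened the required variability, and Karlsson and Krijthe (2023) used the same setting to detect confounding. Other approaches require some mechanisms to stay invariant (Peters et al., 2016; Perry et al., 2022). Uniform guarantees are usually obtained from strong faithfulness (Zhang and Spirtes, 2003).

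Independence in both directions is a known obstruction to identifiability (Dhir et al., 2024). It holds for Dirichlet and Wishart priors (Dawid and Lauritzen, 1993). For finite tables whose prior has a positive density, Geiger and Heckerman (1997) and Rusakov and Geiger (2001) showed that it forces a Dirichlet-type prior. These results are the closest precedents of Lemma 5.2, and the Beta exception is already visible in them. The use of supports in Thm. 5.2 is related to the meta Markov models of Dawid and Lauritzen, and to independence of support in representation learning (Ahuja et al., 2023).

**In contrast**, we treat any number of variables on arbitrary state spaces. We assume neither faithfulness nor invariance, and the law of the mechanisms need not have a density. To our knowledge, these are the first identification and minimax results for a causal effect under such assumptions when the causal order is unknown.

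## 3 Preliminary

**Groups.** Let $\mathbf V$ be a set of $d$ observed variables. Each takes values in a standard Borel space with a reference probability measure that is not a point mass. Densities and integrals refer to products of these measures. Group $r$ has a strictly positive density $p^r(\mathbf v)$. The group label $R$ is random, so $p:=p^R$ is a random element of $L^1$, as are its marginals and conditionals.

The symbols $\mathbb E$ and $\perp$ denote expectation and independence *across groups*. The symbol $\mathbb E^r$ denotes expectation within group $r$. A tilde marks an independent copy. For a density $\mu(x)$ and a kernel $k(z|x)$, we write
$$
\mu(u)=\int u\mu\,dx,\qquad (\mu k)(z)=\int\mu(x)k(z|x)\,dx,\qquad (kf)(x)=\int k(z|x)f(z)\,dz .
$$

**Structural Causal Model (SCM).** An SCM over a directed acyclic graph $G$ generates each variable $V$ from its parents $\mathrm{Pa}(V)$ and an exogenous variable. We write $\mathrm{An}(V)$ for the ancestors of $V$, excluding $V$. If the exogenous variables are independent, the density is the product of the *mechanisms* $p(v|\mathrm{Pa}(V))$. If only the exogenous variable of $M$ is independent of the others, we still have (Tian and Pearl, 2002)
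$$
p(\mathbf v\setminus m\mid do(m))=p(\mathbf v)/p(m|\mathrm{Pa}(M)).
$$

## 4 Adjusted and Unadjusted Effect

**Problem Setup.** Fix a mediator $M\in\mathbf V$ and an outcome $Y\in\mathbf V$, and assume that the means below exist. Let $0$ and $1$ label two independently drawn groups. When $R$ is discrete, almost sure statements then cover every pair of groups. The adjusted effect is
$$
\delta_M=\int y\,\frac{p^1(m)}{p^0(m|\mathrm{Pa}(M))}\,p^0(\mathbf v)\,d\mathbf v-\mathbb E^0[Y],
$$
and the unadjusted effect is $\zeta_M=\mathbb E^1[Y]-\mathbb E^0[Y]-\delta_M$.

We call $\mathbf B\subset\mathbf V\setminus\{M\}$ *admissible* if $p(m|\mathbf b)=p(m|\mathrm{Pa}(M))$ almost surely. For such a set and any outcome,
$$
\delta_M=\int \mathbb E^0[Y|m,\mathbf b]\,p^0(\mathbf b)\,p^1(m)\,d\mathbf b\,dm-\mathbb E^0[Y].\tag{1}
$$
The goal is to recover $\delta_M$ from $p^0$, $p^1$ and the law of $p$, without knowing $G$. We allow $Y$ to cause $M$, as when poor health lowers income.

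**Example 4.1.** Let
$$
W=\alpha+\varepsilon_1,\qquad M=\beta+W+\varepsilon_2,\qquad Y=\gamma+M-2W+\varepsilon_3,
$$
with independent standard normal errors. The intercepts $\alpha,\beta,\gamma$ are independent and uniform on $[0,1]$ across groups. In every group, $M$ and $Y$ are independent. A method relying on faithfulness infers $M\to W\leftarrow Y$ and reports no disparity reduction. The true value is $\delta_M=\mathbb E^1[M]-\mathbb E^0[M]$.

## 5 Identifiability

We begin with the model.

**Assumption 5.1 (SCM with Independent Changes).** All groups follow SCMs with independent exogenous variables and a common graph $G$ on $\mathbf V$. The mechanisms $p(v|\mathrm{Pa}(V))$, $V\in\mathbf V$, are mutually independent across groups.

*Remark.* Mechanisms may be constant, and paths may cancel. Two nonconstant functions of a binary label are never independent, so with only two groups the assumption allows just one mechanism to differ. The intended setting has many groups, for example combinations of ethnicity, region and year.

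We borrow the following term from Barndorff-Nielsen (1978).

**Definition 5.1 (Cut).** A set $\mathbf A\subset\mathbf V$ is a *cut* if $p(\mathbf a)\perp p(\mathbf v\setminus\mathbf a\,|\,\mathbf a)$.

Under Assump. 5.1, every set closed under taking ancestors is a cut. Without faithfulness there can be other cuts, but the family of all cuts still has a rigid structure.

**Lemma 5.1.** *For any strictly positive random density, the intersection of two cuts is a cut.*

This suggests a greedy search. Start from $\mathbf S=\mathbf V$. While some $V\in\mathbf S\setminus\{M\}$ can be removed so that $\mathbf S\setminus\{V\}$ is a cut, remove it. At the end, put $\mathbf B^*_M:=\mathbf S\setminus\{M\}$.

**Proposition 5.1.** *The set $\mathbf B^*_M$ does not depend on the order of removal and is found with at most $d(d-1)/2$ independence tests. Under Assump. 5.1, $\mathbf B^*_M\subset\mathrm{An}(M)$.*

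The search may remove true parents of $M$. To show that this does no harm, we use two conditions.

**Definition 5.2.** Let $\mu$ be a positive random density of a variable $X$.

- It is *regular* if one of the following holds. **(a)** *Overlap:* there are nonrandom functions $\underline g,\overline g$ with $0<\underline g\le\mu\le\overline g$ almost surely and $\int\overline g<\infty$. **(b)** $X$ is binary, and the probability of $X=1$ is not Beta distributed across groups.
- It is *complete* if every bounded $u$ for which $\mu(u)$ is almost surely constant is itself constant almost everywhere.

A binary $\mu$ is complete exactly when it is not constant. A normal density with fixed variance is regular and complete if its mean has bounded, infinite support.

**Lemma 5.2 (Reversible Edges Have No Adjusted Effect).** *Let $p(x,z)=\mu(x)k(z|x)=\nu(z)h(x|z)$ be a positive random density with $\mu\perp k$ and $\nu\perp h$. If $\mu$ is regular, then $\tilde\mu k=\nu$ almost surely.*

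*Proof-sketch.* Consider the operator that predicts one individual's $X$ from that of another in the same group, and its analogue for $Z$. If a change in $\mu$ reaches $Z$, the two independences force these operators to share an eigenvalue. We reweight the groups so as to preserve both independences and the law of $\nu$, while changing the law of $\mu$. Regularity lets us move the positive eigenvalues of the first operator away from those of the second. ∎

**Theorem 5.1 (Main Theorem).** *Suppose Assump. 5.1 holds, and $p(m|\mathbf b)$ is regular and complete for almost every value $\mathbf b$ of $\mathbf B^*_M$. Then $\mathbf B^*_M$ is admissible, so (1) identifies $\delta_M$ and $\zeta_M$.*

*If $\mathbf V=\{M,Y\}$, then Assump. 5.1 and regularity of $p(m)$ already imply (1) with $\mathbf B=\mathbf B^*_M$.*

*Remark.* Apart from Assump. 5.1, the hypotheses concern only the observed law of $p$. In Example 4.1 they hold for both subsets of $\mathrm{An}(M)$, so the search returns $\{W\}$. If they hold for several mediators, each of their mechanisms is identified, and hence so is their joint adjusted effect. If they hold for all variables, every interventional distribution is identified.

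The next result shows that neither condition can be dropped. In particular, for a binary mediator both excluded cases are real obstructions.

**Proposition 5.2.** *Let $\mu$ be a positive random density of $M$ that is either incomplete, or binary and Beta distributed. Then there are two models satisfying Assump. 5.1 that have the same law of $p$, with $\mathbf B^*_M=\emptyset$ and $p(m)=\mu$, but whose adjusted effects differ almost surely.*

**Identify $\mathrm{Pa}(M)$ when the other variables are confounded.** We now drop Assump. 5.1. We suppose that the exogenous variable of $M$ is independent of the others, which may depend on each other arbitrarily. Let $\mathcal P$ be the family of group densities, for example the support of $p$.

**Definition 5.3.** A set $\mathbf B\subset\mathbf V\setminus\{M\}$ is *autonomous* if
$$
p(\mathbf v)\,p'(m|\mathbf b)/p(m|\mathbf b)\in\mathcal P\qquad\text{for all }p,p'\in\mathcal P .
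$$
It is *rich* if every bounded $f(m,\mathbf b)$ for which $\int f(m,\mathbf b)p(m|\mathbf b)\,dm\,d\mathbf b$ is constant on $\mathcal P$ is a function of $\mathbf b$ alone.

For finite variables, richness says that the tables $p(m|\mathbf b)$ obey no affine relation besides normalization.

**Theorem 5.2.** *Let $\mathcal P$ be compact in $L^1$, with $\eta\le p\le1/\eta$ for all $p\in\mathcal P$ and some $\eta>0$. If $\mathbf B$ is autonomous, and $\mathbf B'$ is autonomous and rich, then $\mathbf B'\subset\mathbf B$ and $p(m|\mathbf b')=p(m|\mathbf b)$ for all $p\in\mathcal P$.*

Suppose that the mediator's mechanism changes independently of the rest of the system. The support of an independent pair is a product, so $\mathrm{Pa}(M)$ is autonomous for the support of $p$. Taking $\mathbf B=\mathrm{Pa}(M)$ shows that *every rich autonomous set is admissible*. If $\mathrm{Pa}(M)$ is itself rich, then it is identified as the smallest autonomous set.

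*Remark.* Hidden confounding at $M$ itself cannot be allowed without further assumptions. Any model $M\to W\to Y$ is reproduced by a hidden variable with density $p(m,w)$ whose coordinates are copied by $M$ and $W$. The mechanisms still change independently, and $W$ blocks every back-door path, but now $\delta_M=0$. Sun et al. (2023) permit hidden causes of $M$, so in their full setting some additional assumption is unavoidable.

## 6 Estimation

In this section all variables are finite, $Y\in[0,1]$, and $p$ is a probability table with $D$ cells, each at least $\eta$. We observe $K$ independent groups $0,\dots,K-1$, each through at least $K$ independent individuals.

Let $\mathcal W$ be the 1-Wasserstein distance between laws of tables, with $\ell_1$ cost. For a law $\Pi$, let $\Pi_{\mathbf A}$ be the law of $p(\mathbf a)\tilde p(\mathbf v\setminus\mathbf a|\mathbf a)$, and put
$$
\Delta_\Pi(\mathbf A):=\mathcal W(\Pi,\Pi_{\mathbf A}).
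$$
This vanishes exactly when $\mathbf A$ is a cut. Let $a=1/(2D+4)$ and $t_j=K^{-a}(\log K)^{2j}$.

**Algorithm 1** (Estimate $\delta_M$ and $\zeta_M$).

1. Let $\hat p^r$ be an $\ell_1$-closest table with entries at least $\eta$ to the empirical table of group $r$. Let $\hat\Pi$ be the empirical law of these tables.
2. Set $\mathbf S=\mathbf V$ and $j=1$.
3. While some $V\in\mathbf S\setminus\{M\}$ has $\Delta_{\hat\Pi}(\mathbf S\setminus\{V\})\le t_j$, remove one such $V$ and increase $j$ by one.
4. Evaluate (1) at $\hat p^0,\hat p^1$ with $\mathbf B=\mathbf S\setminus\{M\}$ to obtain $\hat\delta_M$. Obtain $\hat\zeta_M$ by subtraction.

We measure the heterogeneity of the mediator by the observable quantity
$$
\kappa:=\min_{\mathbf B,\mathbf b}\ \min_{\sum_m u(m)=0,\ \|u\|_2=1}\ \mathrm{Var}\Big(\sum_m u(m)p(m|\mathbf b)\Big).
$$

**Theorem 6.1.** *There are constants $c,C>0$, depending only on $\eta$ and the state spaces, such that the following hold for $K\ge C$ and all models satisfying Assump. 5.1.*

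**i)** *If $\kappa\ge C/\log K$, then $\mathbb E|\hat\delta_M-\delta_M|\le CK^{-c}$.*

**ii)** *If $\mathbf V=\{M,Y\}$, then $\mathbb E|\hat\delta_M-\delta_M|\le C/\sqrt{\log K}$, whatever the value of $\kappa$.*

*For binary variables and $\eta\le1/256$, the following converses hold even if all $K$ tables are observed exactly.*

**iii)** *For three variables, every estimator has expected error at least $c$ on some model with $\kappa\ge c/\log K$.*

**iv)** *For two variables, every estimator has expected error at least $c/\sqrt{\log K}$ on some model.*

Parts i) and iii) place the threshold for uniform estimation at $\log K\asymp1/\kappa$. No lower bound is imposed on the strength of any edge of $G$, or on the distance from a cancellation. This is compatible with the impossibility theorem of Robins et al. (2003), which concerns a single population.

**Computational Complexity.** Algorithm 1 solves at most $d(d-1)/2$ transport problems, each between $K$ and $K^2$ points. It does not search over subsets of covariates.

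## 7 Conclusion

Under independent changes of mechanisms, the adjusted effect can be identified without faithfulness and estimated uniformly. The price is a number of groups that grows exponentially as the mediator's heterogeneity shrinks, and no method avoids it in the worst case. Our results are theoretical and have not been tested on data. The finite-sample theory covers finite variables without hidden confounding, and the exponent in Thm. 6.1 i) is not optimized. Rates for continuous variables, and for the setting of Thm. 5.2, remain open.

## A Theoretical Analysis

We take jointly measurable versions of random densities. Their values and sections at almost every point are then measurable functions of the corresponding $L^1$ elements. Fubini's theorem lets us exchange "almost every point" and "almost surely". We use four standard facts.

- **(F1)** Two laws on a Polish space have an optimal coupling for any bounded continuous cost (Villani, 2009, Ch. 4).
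- **(F2)** The determinant $\det_2(I-T)$ is an analytic function of the Hilbert–Schmidt operator $T$. It vanishes exactly when $1$ is an eigenvalue of $T$ (Simon, 2005, Ch. 9).
- **(F3)** Let $E$ be compact in a Hilbert space. The extreme points of its closed convex hull lie in $E$, and their closed convex hull contains $E$ (Krein–Milman and Milman; Rudin, 1991, Ch. 3).
- **(F4)** If $E$ occupies at least half the volume of a cube in $\mathbb R^\ell$, then every polynomial $P$ of degree at most $n$ satisfies $\sup_{\rm cube}|P|\le(8\ell)^n\sup_E|P|$ (Brudnyi and Ganzburg, 1973).

### Proof of Lemma 5.1

Let $\mathbf A,\mathbf A'$ be cuts. Put $\mathbf I=\mathbf A\cap\mathbf A'$, $\mathbf X=\mathbf A\setminus\mathbf I$ and $\mathbf Z=\mathbf A'\setminus\mathbf I$. We may assume that $\mathbf X$ and $\mathbf Z$ are nonempty. Consider the random kernels
$$
\mu=p(\mathbf x|\mathbf i),\qquad \nu=p(\mathbf z|\mathbf i),\qquad k=p(\mathbf z|\mathbf i,\mathbf x),\qquad \rho=p(\mathbf v\setminus\mathbf i|\mathbf i).
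$$
For a bounded measurable $\varphi$, let $F=\mathbb E[\varphi(p(\mathbf i))\mid\rho]$. We must show that $F$ is constant.

The kernel $\rho$ carries the same information as the pair $(\mu,\,p(\mathbf v\setminus\mathbf a|\mathbf a))$. The second member of this pair is independent of $(p(\mathbf i),\mu)$. Hence $F$ is almost surely a function of $\mu$. By symmetry, it is also a function of $\nu$.

Suppose that some event $E=\{F>t\}$ has probability strictly between $0$ and $1$. Let $w_X$ be the Wasserstein distance, with $L^1$ cost, between the laws of $\mu$ given $E$ and given $E^c$. Define $w_Z$ in the same way from $\nu$. Take an optimal coupling $(\mu',\mu'')$ by (F1). The two laws are mutually singular, so $\mu'\ne\mu''$ almost surely.

Draw $\tilde k$ independently of this coupling. Since $k\perp\mu$, the pair $(\mu'\tilde k,\mu''\tilde k)$, formed separately for each $\mathbf i$, couples the two conditional laws of $\nu$. For each $\mathbf i$ at which it is nonzero, $\mu'-\mu''$ takes both signs. Since $\tilde k>0$,
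$$
\|(\mu'-\mu'')\tilde k\|_1<\|\mu'-\mu''\|_1\qquad\text{almost surely}.
$$
Thus $w_Z<w_X$. Symmetry gives $w_X<w_Z$, a contradiction. ∎

### Proof of Proposition 5.1

Let $\mathbf S$ be a terminal set of the search. Let $\mathbf V=\mathbf S_0\supset\dots\supset\mathbf S_n\ni M$ be any chain of cuts in which one variable is removed at each step. We claim that $\mathbf S\subset\mathbf S_n$.

Otherwise, take the first $j$ with $\mathbf S\not\subset\mathbf S_j$. Then $\mathbf S\cap\mathbf S_j=\mathbf S\setminus\{V\}$ for some $V\ne M$. This is a cut by Lemma 5.1, contradicting termination.

Applying the claim to two runs of the search gives uniqueness. Under Assump. 5.1, removing the variables outside $\mathrm{An}(M)\cup\{M\}$ in reverse topological order gives another such chain. Hence $\mathbf B^*_M\subset\mathrm{An}(M)$. Finally, a round of the search takes at most $|\mathbf S|-1$ tests, and these numbers sum to at most $d(d-1)/2$. ∎

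### Proof of Lemma 5.2

In both cases of regularity, $\mu$ has an integrable upper bound $\overline g$.

**Step 1: two operators.** Consider any law of $p$ that has this bound and both independences. Put $\bar\mu=\mathbb E\mu$ and $\bar\nu=\mathbb E\nu$. Given $p$, draw $(X_1,Z_1)$ and $(X_2,Z_2)$ independently from $p$. On the mean-zero subspaces of $L^2(\bar\mu)$ and $L^2(\bar\nu)$, define contractions by
$$
Hu(X_1)=\mathbb E[u(X_2)|X_1],\qquad Lf(Z_1)=\mathbb E[f(Z_2)|Z_1],\qquad \Gamma u(Z_1)=\mathbb E[u(X_1)|Z_1].
$$
The operators $H$ and $L$ are self-adjoint and positive semidefinite. They depend only on the laws of $\mu$ and $\nu$, respectively. The operator $H$ is compact, because
$$
\operatorname{tr}H=\int\frac{\mathrm{Var}\,\mu(x)}{\bar\mu(x)}\,dx\le\int\overline g .\tag{2}
$$

The density of $(X_1,Z_1,X_2)$ is $\mathbb E[\mu(x_1)\mu(x_2)]\,\mathbb E[k(z_1|x_1)]$. So $X_2$ and $Z_1$ are independent given $X_1$. In the same way, $\nu\perp h$ makes them independent given $Z_2$. These are the conditional independences of Guo et al. (2023). Computing $\mathbb E[u(X_2)|Z_1]$ in both ways gives
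$$
\Gamma H=L\Gamma .
$$
Hence $\Gamma$ annihilates every eigenvector of $H$ whose eigenvalue is not an eigenvalue of $L$. If the two operators share no eigenvalue above $\epsilon$, then $\|\Gamma H\|\le\epsilon$. Since $\mathbb E[u(X_2)f(Z_1)]=\mathbb E[\mu(u)\nu(f)]$, this implies
$$
|\mathrm{Cov}(\mu(u),\nu(f))|\le\epsilon\|u\|_\infty\|f\|_\infty\quad\text{for all bounded }u,f.\tag{3}
$$

**Step 2: reweighting the groups.** Take points $x_1,\dots,x_J$ and $z_1,\dots,z_n$. For $s$ in the probability simplex of $\mathbb R^J$, put
$$
w_s=\prod_{l=1}^n\prod_{j=1}^Jp(x_j,z_l)^{s_j}\ \le\ \sum_{j}\prod_l p(x_j,z_l).
$$
The right side has finite mean for almost every choice of points, since the integral of $\mathbb E\prod_lp(x,z_l)$ over $z_1,\dots,z_n$ is at most $\overline g(x)^n$. Let $\mathbb E_s$ denote the law reweighted in proportion to $w_s$.

The weight is a function of $\mu$ times a function of $k$. It is also $\prod_l\nu(z_l)$ times a function of $h$. So both independences hold under $\mathbb E_s$, and the law of $\nu$ does not depend on $s$. Thus $L$ is fixed and has countably many eigenvalues. The law of $\mu$ is reweighted by $\prod_j\mu(x_j)^{ns_j}$, and we write $H_s$ for its operator. Steps 3 and 4 prove the following for nonconstant $\mu$; the lemma is trivial for constant $\mu$.

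> $(*)$ There is $n\ge1$ such that, for almost every $(x_1,z_1,\dots,z_n)$ and every $\epsilon>0$, one can choose $x_2,\dots,x_J$ outside the exceptional null set so that each $\lambda>\epsilon$ is an eigenvalue of $H_s$ only for a null set of $s$ in the simplex.

Given $(*)$, inequality (3) holds under $\mathbb E_s$ for almost every $s$. By dominated convergence it holds at the vertex $e_1=(1,0,\dots,0)$. The law $\mathbb E_{e_1}$ does not involve $x_2,\dots,x_J$, so letting $\epsilon\to0$ gives
$$
0=\mathrm{Cov}_{e_1}(\mu(u),\nu(f))=\mathrm{Cov}_{e_1}(\mu(u),\mu(\bar kf)),\qquad \bar k:=\mathbb E_{e_1}k .
$$
Taking $u=\bar kf$ shows that $\mu(\bar kf)$ is almost surely constant. This also holds under the original law, which is equivalent to the reweighted one.

Let $v=\tilde\mu-\mu$, which is independent of $k$, and let $\mathbb E_k$ average over $k$ alone. We have shown that, for almost every $v$ and $(x_1,z_1,\dots,z_n)$,
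$$
\mathbb E_k\Big[v(kf)\prod_lk(z_l|x_1)\Big]=0 .
$$
Multiply by $v(x_1)f(z_1)$ and integrate over the points. This gives $\mathbb E_k[v(kf)^2]=0$. Letting $f$ range over a countable determining class yields $vk=0$ almost surely, as claimed.

**Step 3: proof of $(*)$ under overlap.** Take $n=1$. Each $\log\mu(x_j)$ is bounded, so $H_s$ is defined on the whole hyperplane $\sum_js_j=1$. We first find a point of this hyperplane where $\operatorname{tr}H_s<\epsilon$.

The integrand in (2) is at most $\overline g(x)$. It is also at most $(\overline g/\underline g)(x)\,\mathbb E|\mu(x)-\tilde\mu(x)|$. Hence, under any reweighting and for any $b>0$,
$$
\operatorname{tr}H\le\int_{\overline g/\underline g>b}\overline g+b\,\mathbb E\|\mu-\tilde\mu\|_1 .
$$
It therefore suffices to make $\mathbb E_s\|\mu-\tilde\mu\|_1$ arbitrarily small.

Choose a probability measure $\omega$, equivalent to $dx$, with $\log\underline g,\log\overline g\in L^2(\omega)$. Then
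$$
\xi:=\log\mu-\int\log\mu\,d\omega
$$
is a bounded random element of $L^2(\omega)$.

The density $\mu\in L^1$ is a uniformly continuous function of $\xi$. Indeed, suppose $\|\xi_i-\xi_i'\|\to0$. Then $\log(\mu_i/\mu_i')=\xi_i-\xi_i'+c_i$ with bounded constants $c_i$. So $\mu_i-e^{c_i}\mu_i'\to0$ in measure, and hence in $L^1$ by domination. Integrating gives $e^{c_i}\to1$, so $\|\mu_i-\mu_i'\|_1\to0$.

Let $\varrho=\operatorname{ess\,sup}\|\xi\|$ and $\gamma>0$. Pick $\xi_0$ in the support of $\xi$ with $\|\xi_0\|^2>\varrho^2-\gamma$. As $t\to\infty$, the law reweighted by $\mu(x_1)e^{t\langle\xi_0,\xi\rangle}$ concentrates on the set $\{\langle\xi_0,\xi\rangle>\varrho^2-2\gamma\}$. On this set, $\|\xi-\xi_0\|^2\le4\gamma$. So for small $\gamma$ and large $t$, this weight makes $\mathbb E\|\mu-\tilde\mu\|_1$ as small as we wish.

To approximate this weight, draw $x_2,x_3,\dots$ independently from $\omega$. Put $s_j=t\xi_0(x_j)/(J-1)$ for $2\le j\le J$, and $s_1=1-\sum_{j\ge2}s_j$. Since $\int\xi_0\,d\omega=0$, the strong law of large numbers gives, for almost every sequence of points,
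$$
\prod_{j\le J}\mu(x_j)^{s_j}\longrightarrow\mu(x_1)e^{t\langle\xi_0,\xi\rangle}\qquad\text{almost surely}.
$$
The strong law applied to $|\xi_0|(1+|\log\underline g|+|\log\overline g|)$ shows that these weights are uniformly bounded. By bounded convergence, some finite $J$ gives a point $s^*$ with $\operatorname{tr}H_{s^*}<\epsilon$.

Next we show analyticity. The nonzero eigenvalues of $H_s$ are those of the integral operator on $L^2(dx)$ with kernel
$$
\frac{\mathrm{Cov}_s(\mu(x),\mu(x'))}{\sqrt{\bar\mu_s(x)\bar\mu_s(x')}} .
$$
For complex $s$ near a real point $s^0$, the ratio of the weights at $s$ and $s^0$ is uniformly close to $1$. The same is then true of $\bar\mu_s/\bar\mu_{s^0}$. So the kernel is holomorphic in $s$ and, by Cauchy–Schwarz, bounded by a constant times $\sqrt{\overline g(x)\overline g(x')}$. This bound is square integrable, so the operator is analytic in the Hilbert–Schmidt norm.

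For $\lambda>\epsilon$, (F2) now shows that $\det_2(I-H_s/\lambda)$ is real-analytic on the hyperplane. It is nonzero at $s^*$, so its zero set is null. This proves $(*)$.

**Step 4: proof of $(*)$ for binary $X$.** Let $\theta\in(0,1)$ be the probability of $X=1$, and let $x_1,x_2$ be the two states. Under the weight $\theta^i(1-\theta)^j$, let $m=m(i,j)$ be the mean of $\theta$. The operator $H$ is then the scalar
$$
\lambda(i,j)=\frac{\mathrm{Var}\,\theta}{m(1-m)}\in(0,1).
$$
This function is continuous for real $i,j\ge0$ and analytic for $i,j>0$. If it is nonconstant on the segment $i+j=n$ for some integer $n\ge1$, then $(*)$ holds.

Otherwise it equals a constant $\lambda_n$ on each such segment, and trivially also for $n=0$. We then follow Johnson's classical argument (Zabell, 1982). For $i+j=n$,
$$
m(i+1,j)=m+\lambda_n(1-m),\qquad m(i,j+1)=m(1-\lambda_n).
$$
Computing $m(i+1,j+1)$ in both orders gives $1/\lambda_{n+1}=1/\lambda_n+1$. With $\tau=1/\lambda_0-1>0$, induction gives
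$$
\frac{\mathbb E\theta^{i+1}}{\mathbb E\theta^i}=m(i,0)=\frac{\tau\,\mathbb E\theta+i}{\tau+i}.
$$
These are the moment ratios of a Beta law. Moments determine a law on $[0,1]$, so this contradicts regularity. ∎

### Proof of Theorem 5.1

Write $\mathbf B=\mathbf B^*_M$ and $\mathbf Z=\mathrm{An}(M)\setminus\mathbf B$. By Prop. 5.1, $\mathbf B\cup\mathbf Z=\mathrm{An}(M)$. If $\mathbf Z$ is empty, $\mathbf B$ is admissible.

Otherwise, we use that $\mathbf B\cup\{M\}$ and $\mathbf B\cup\mathbf Z$ are both cuts. For almost every $\mathbf b$, this gives
$$
p(m|\mathbf b)\perp p(\mathbf z|m,\mathbf b),\qquad p(\mathbf z|\mathbf b)\perp p(m|\mathbf z,\mathbf b).
$$
Apply Lemma 5.2 with $\mu=p(m|\mathbf b)$ and $k=p(\mathbf z|m,\mathbf b)$. For almost every fixed $k$ and every bounded $f$, the quantity $\tilde\mu(kf)$ is almost surely constant. By completeness, $kf$ does not depend on $m$. So $M$ and $\mathbf Z$ are independent given $\mathbf B$ in almost every group, and
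$$
p(m|\mathbf b)=p(m|\mathrm{An}(M))=p(m|\mathrm{Pa}(M)).
$$

Now let $\mathbf V=\{M,Y\}$. The only case with $\mathbf Z\ne\emptyset$ is $Y\to M$ and $\mathbf B=\emptyset$. Here $\delta_M=0$. Lemma 5.2 gives $\int p^1(m)p^0(y|m)\,dm=p^0(y)$, so the right side of (1) is also zero. ∎

### Proof of Proposition 5.2

If $\mu$ is incomplete, there is a nonzero $u$ with $|u|\le1/2$ and $\mu(u)=0$ almost surely. Let $W,Y\in\{-1,1\}$ have conditional probabilities
$$
P(w|m)=\tfrac12(1+wu(m)),\qquad P(y|m,w)=\tfrac12(1+ywu(m)).
$$
Then $W$ is uniform in almost every group. Consider the complete graphs with orders $(M,W,Y)$ and $(W,M,Y)$. In each, only the mechanism of $M$ can vary, so Assump. 5.1 holds. After the policy, the mean of $Y$ is $\mu^1(u^2)>0$ in the first model and $0$ in the second.

If $\mu$ is binary and Beta distributed, let $Y$ be binary. Give the table of $(M,Y)$ a Dirichlet law whose parameters have the two Beta parameters as row sums. Each margin of a Dirichlet table is independent of the corresponding conditional table. So both directions satisfy Assump. 5.1. The adjusted effect is almost surely nonzero under $M\to Y$, and zero under $Y\to M$.

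In both constructions, one of the models has $\mathrm{An}(M)=\emptyset$. Hence $\mathbf B^*_M=\emptyset$ by Prop. 5.1. ∎

### Proof of Theorem 5.2

Marginalizing to $\mathbf B\cup\mathbf B'\cup\{M\}$ preserves all hypotheses, so we assume there are no other variables.

**Faces.** For a set $\mathbf T$ of variables, let $L^2(\mathbf T)$ be the subspace of functions of $\mathbf T$. Let $\ell(p)$ be the class of $\log p$ in the Hilbert space $L^2/L^2(\mathbf T)$. The bounds on $p$ make $\ell$ continuous. Two densities have the same class exactly when their ratio is a function of $\mathbf T$.

A *$\mathbf T$-face* is the preimage in $\mathcal P$ of an extreme point of the closed convex hull of $\ell(\mathcal P)$. By (F3), faces exist and are nonempty and compact.

Every autonomous set remains autonomous within a face. To see this, take $p,p'$ in the face, with conditional densities $q,q'$ of $M$ given that set. The densities $pq'/q$ and $p'q/q'$ belong to $\mathcal P$, and their product is $pp'$. Their classes therefore average to the extreme point, so both equal it.

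**Claim.** *Consider a family on $\mathbf I\cup\mathbf Z\cup\{M\}$ with the same compactness and bounds. If $\mathbf I$ and $\mathbf I\cup\mathbf Z$ are autonomous and $\mathbf I$ is rich, then $M$ and $\mathbf Z$ are independent given $\mathbf I$ throughout the family.*

Take any $(\mathbf I\cup\{M\})$-face. Its members share a kernel $k_0(\mathbf z|m,\mathbf i)$. Since $\mathbf I$ is autonomous, every $p(m|\mathbf i)$ of the family occurs on the face.

For $p,p'$ on the face, the density $p'(\mathbf i,\mathbf z)p(m|\mathbf i,\mathbf z)$ is also on it. Its ratio to $p$ is $p'(\mathbf i,\mathbf z)/p(\mathbf i,\mathbf z)$. This must be a function of $(\mathbf i,m)$, and hence of $\mathbf i$ alone. Thus
$$
p(\mathbf z|\mathbf i)=\int p(m|\mathbf i)k_0(\mathbf z|m,\mathbf i)\,dm
$$
is constant on the face. Applying richness to $k_0\varphi$ for bounded $\varphi(\mathbf z)$ shows that $k_0$ does not depend on $m$.

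So on every such face, $\log p\in L^2(\mathbf I\cup\{M\})+L^2(\mathbf I\cup\mathbf Z)$. This sum is closed, because the two orthogonal projections commute under a product measure. By (F3), it contains $\log p$ for every member of the family. This proves the claim.

**Reduction to nested sets.** Put $\mathbf I=\mathbf B\cap\mathbf B'$, $\mathbf A=\mathbf B\setminus\mathbf I$ and $\mathbf A'=\mathbf B'\setminus\mathbf I$. Write $q=p(m|\mathbf b)$ and $q'=p(m|\mathbf b')$. Let $\mathcal F$ be a $(\mathbf B'\cup\{M\})$-face, and fix $p_0\in\mathcal F$ with kernels $q_0,q_0'$. For every $q'$ occurring in $\mathcal P$, we have $p_0q'/q_0'\in\mathcal F$.

For $p\in\mathcal F$, we also have $p_0q/q_0\in\mathcal F$. Hence $q/q_0$ is a function of $(\mathbf b',m)$ as well as of $(\mathbf b,m)$, so it is a function of $(\mathbf i,m)$. Since $q$ integrates to one in $m$, it follows that for almost all values $\mathbf a,\mathbf a_1$ of $\mathbf A$,
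$$
\int p(\mathbf i,\mathbf a,m)\Big(\frac{q_0(m|\mathbf i,\mathbf a_1)}{q_0(m|\mathbf i,\mathbf a)}-1\Big)\,dm\,d\mathbf i=0 .
$$

Apply this to $p=p_0q'/q_0'$, first for a countable dense set of $q'$ and then for all $q'$ by continuity. For almost every fixed $(\mathbf a,\mathbf a_1)$, the bounded function
$$
f(m,\mathbf b')=\frac{p_0(\mathbf b',\mathbf a,m)}{q_0'(m|\mathbf b')}\Big(\frac{q_0(m|\mathbf i,\mathbf a_1)}{q_0(m|\mathbf i,\mathbf a)}-1\Big)
$$
integrates to zero against every $q'$. By richness, $f$ does not depend on $m$. But $f$ has the sign of $q_0(m|\mathbf i,\mathbf a_1)-q_0(m|\mathbf i,\mathbf a)$, whose integral in $m$ is zero. Thus $f=0$. Since $p_0\in\mathcal F$ was arbitrary, $p(m|\mathbf b)=p(m|\mathbf i)$ on $\mathcal F$. So $\mathbf I$ is autonomous in $\mathcal F$.

The set $\mathbf I$ is also rich in $\mathcal F$. Indeed, for $p=p_0q'/q_0'$,
$$
\int \varphi(m,\mathbf i)\,p(m|\mathbf i)\,dm\,d\mathbf i=\int \varphi(m,\mathbf i)\,p_0(\mathbf a'|\mathbf i)\,q'(m|\mathbf b')\,dm\,d\mathbf b' ,
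$$
and richness of $\mathbf B'$ applies to the right side.

Now apply the claim to the marginals of $\mathcal F$ on $\mathbf B'\cup\{M\}$, with $\mathbf Z=\mathbf A'$. Every $q'$ occurs in $\mathcal F$, so no $q'$ depends on $\mathbf a'$. If $\mathbf A'$ were nonempty, richness would fail for $u(m)u'(\mathbf a')$, where $u$ is bounded and nonconstant and $u'$ is bounded, nonzero and has integral zero. Hence $\mathbf B'\subset\mathbf B$. Finally, the claim applied to $\mathcal P$, with $\mathbf I=\mathbf B'$ and $\mathbf Z=\mathbf A$, gives $q=q'$. ∎

### Proof of Theorem 6.1

Constants may change from line to line, but depend only on $\eta$ and the state spaces. Conditioning is Lipschitz on tables whose $\mathbf A$-margins are at least $\eta$. For laws on such tables, this gives
$$
|\Delta_\Pi(\mathbf A)-\Delta_{\Pi'}(\mathbf A)|\le C\,\mathcal W(\Pi,\Pi').\tag{4}
$$
We first prove quantitative forms of Lemmas 5.1 and 5.2.

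**Lemma A.1.** *If $\Delta_\Pi(\mathbf A),\Delta_\Pi(\mathbf A')\le\epsilon\le1/2$, then $\Delta_\Pi(\mathbf A\cap\mathbf A')\le C\epsilon\log(1/\epsilon)$.*

*Proof.* Consider the random map $q\mapsto q(\mathbf a)\tilde p(\mathbf v\setminus\mathbf a|\mathbf a)$, with a fresh $\tilde p\sim\Pi$. It does not increase $\ell_1$ distances, and it sends $\Pi$ to $\Pi_{\mathbf A}$. Alternate it $n$ times with its analogue for $\mathbf A'$, starting from $p\sim\Pi$. The resulting law is within $2n\epsilon$ of $\Pi$.

Each pair of maps is a Markov matrix that preserves the value of $\mathbf I=\mathbf A\cap\mathbf A'$. Within each block $\mathbf I=\mathbf i$, its entries are at least $\eta^2$. Apply the same maps to the table with margin $p(\mathbf i)$ and uniform conditionals. The two final tables then differ by at most $2(1-\eta^2)^n$. For the second one, the conditional table given $\mathbf I$ is independent of $p$, so $\mathbf I$ is an exact cut. Take $n$ of order $\log(1/\epsilon)$ and use (4). ∎

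**Lemma A.2.** *Let $\Pi_1,\Pi_2$ be laws of tables $p=\mu(x)k(z|x)=\nu(z)h(x|z)$ with entries at least $\eta$. Suppose that $\mu\perp k$ under $\Pi_1$, that $\nu\perp h$ under $\Pi_2$, and that $\mathcal W(\Pi_1,\Pi_2)\le\epsilon\le1/2$. Let $H$ be the operator of Step 1 under $\Pi_1$. If $u$ is a unit eigenvector of $H$ with eigenvalue $\lambda\ge C/\log(1/\epsilon)$, then $v=\bar\mu u$ satisfies $\mathbb E_1\|vk\|_2^2\le C\epsilon^c$.*

*Proof.* We may assume that $\epsilon$ is small. Fix a state $z_0$. For $s=(s_{xz})_{z\ne z_0}$ in a cube $[-T,T]^\ell$, where $T$ is a positive integer, put
$$
w_s=\prod_{x,\ z\ne z_0}\Big(\frac{p(x,z)}{p(x,z_0)}\Big)^{s_{xz}} .
$$
This is a function of $k$. It is also a function of $h$ times $\exp(\sum_{x,z}s_{xz}\beta_z)$, where $\beta_z=\log(\nu(z)/\nu(z_0))$. So reweighting by $w_s$ preserves the independence of each law, and preserves the law of $\mu$ under $\Pi_1$.

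The quantities $w_s$, $1/w_s$ and the Lipschitz constant of $w_s$ are all at most $e^{CT}$. Hence the first and second moments of $p$ under the two reweighted laws differ by at most $e^{CT}\epsilon$.

Put $\phi_s=\mathbb E_{1,s}[vk]$. Since $\mathbb E_1[\mu(u)\mu(x)]=\lambda v(x)$, the first law gives
$$
\mathbb E_{1,s}\sum_xu(x)p(x,\cdot)=\phi_s,\qquad \mathrm{Cov}_{1,s}(\mu(u),\nu)=\lambda\phi_s .
$$
Under the second law, let $f_s(z)=\mathbb E_{2,s}\sum_xu(x)h(x|z)$, and let $\Sigma_s$ be the covariance matrix of $\nu$. The same two vectors are now $(\bar\nu_s(z)f_s(z))_z$ and $\Sigma_sf_s$. Since $\bar\nu_s\ge\eta$,
$$
\lambda\|\phi_s\|\le C\|\Sigma_s\|\,\|\phi_s\|+e^{CT}\epsilon .\tag{5}
$$

As $\nu$ is a Lipschitz function of $\beta$, we have $\|\Sigma_s\|\le C\sum_z\mathrm{Var}_{2,s}\beta_z$. For any fixed $x$,
$$
\mathrm{Var}_{2,s}\,\beta_z=\frac{\partial}{\partial s_{xz}}\mathbb E_{2,s}\beta_z .
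$$
Since $\beta_z$ is bounded, the average of $\|\Sigma_s\|$ over the cube is at most $C/T$. Suppose that $\lambda\ge C_1/T$, with $C_1$ large enough. By Markov's inequality and (5), $\|\phi_s\|\le e^{CT}\epsilon$ on at least half of the cube. A bound of the same form holds there for
$$
F_z(s):=\mathbb E_1[w_s\,(vk)(z)] .
$$

The function $\log w_s$ is linear in $s$ and bounded by $CT$ on the cube. So for an integer $b\ge1$, the Taylor polynomial of $F_z$ of degree $bT$ has error at most $(C/b)^{bT}$ there. By (F4),
$$
\sup_{\rm cube}|F_z|\le(8\ell)^{bT}\big(e^{CT}\epsilon+2(C/b)^{bT}\big).
$$
Choose $b$ large, and then $T=\lfloor c_1\log(1/\epsilon)\rfloor$ with $c_1$ small, so that the right side is at most $4^{-T}$. The hypothesis on $\lambda$ ensures that $\lambda\ge C_1/T$.

It remains to pass from the weights $w_s$ to $k$ itself. Let $\sigma_x=\sum_zk(z|x)/k(z_0|x)$, which lies in $[1,1/\eta]$. Then
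$$
k(z|x)=\eta\,\frac{k(z|x)}{k(z_0|x)}\sum_{j\ge0}(1-\eta\sigma_x)^j .
$$
Keeping the terms with $j<T$ leaves an error of at most $(1-\eta)^T$. The truncated sum is a linear combination of weights $w_s$ with $s$ in the cube. Its coefficients have total absolute value at most $2^T$, since $Z$ has at most $1/\eta$ states. Therefore
$$
\big|\mathbb E_1[k(z|x)\,(vk)(z)]\big|\le2^{-T}+C(1-\eta)^T\le C\epsilon^c .
$$
Multiplying by $v(x)$ and summing over $x$ and $z$ proves the lemma. ∎

We record two consequences. Let $u_j$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j$, and put $v_j=\bar\mu u_j$. Any difference of two probability vectors is a combination of the $v_j$ with bounded coefficients. So if all $\lambda_j\ge C/\log(1/\epsilon)$, then
$$
\mathbb E_1\max_x\|k(\cdot|x)-\nu\|_1\le C\epsilon^c .\tag{6}
$$
In general, $\mu-\bar\mu=\sum_j\mu(u_j)v_j$. The coefficients are uncorrelated, have variances $\lambda_j$, and are independent of $k$. Treating small and large eigenvalues separately gives
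$$
\mathbb E_1\|(\tilde\mu-\mu)k\|_2^2=2\sum_j\lambda_j\,\mathbb E_1\|v_jk\|_2^2\le\frac{C}{\log(1/\epsilon)} .\tag{7}
$$

**Upper bounds.** Let $\Pi$ be the true law. We have $\mathbb E\|\hat p^r-p^r\|_1\le CK^{-1/2}$. Rounding tables to a grid of mesh $\gamma$ gives
$$
\mathbb E\,\mathcal W(\hat\Pi,\Pi)\le C\big(K^{-1/2}+\gamma+(\gamma^{-D}/K)^{1/2}\big).
$$
For $\gamma=K^{-2a}$, this is at most $CK^{-2a}$. So the event $\mathcal E=\{\mathcal W(\hat\Pi,\Pi)\le K^{-a}\}$ has probability at least $1-CK^{-a}$.

Fix a topological order that lists $\mathrm{An}(M)$ first and $M$ next. On $\mathcal E$, (4) shows that $\Delta_\Pi(\mathbf S)\le2t_j$ after $j$ removals. Suppose that the last variable $V$ of $\mathbf S$ in this order is not $M$. Then $\mathbf S\setminus\{V\}$ is the intersection of $\mathbf S$ with the predecessors of $V$, which form a cut. By Lemma A.1 and (4),
$$
\Delta_{\hat\Pi}(\mathbf S\setminus\{V\})\le Ct_j\log K\le t_{j+1},
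$$
so the algorithm does not stop. On $\mathcal E$, its final set therefore satisfies
$$
M\in\mathbf S\subset\mathrm{An}(M)\cup\{M\},\qquad \Delta_\Pi(\mathbf S)\le K^{-a/2}.\tag{8}
$$
The event $\mathcal E^c$ and the use of $\hat p^0,\hat p^1$ together contribute at most $CK^{-a}$ to the expected error. There are at most $2^d$ sets satisfying (8), so it suffices to bound the expected error of (1) for each fixed one.

Put $\mathbf B=\mathbf S\setminus\{M\}$ and $\mathbf Z=\mathrm{An}(M)\setminus\mathbf B$. If $\mathbf Z$ is empty, (1) is exact. Otherwise fix $\mathbf b$, and let $\Pi_1$ and $\Pi_2$ be the laws of $p(m,\mathbf z|\mathbf b)$ under $\Pi_{\mathbf S}$ and $\Pi$, respectively. They satisfy the hypotheses of Lemma A.2, with $\eta^2$ in place of $\eta$ and with $\epsilon=CK^{-a/2}$. The law of $p(m|\mathbf b)$ is the same under both, so all eigenvalues of $H$ are at least $\kappa$.

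In case i), (6) applies. Its integrand is Lipschitz, so a bound of the same form holds under $\Pi_2$. By Bayes' rule,
$$
\mathbb E\,|p(m|\mathbf b,\mathbf z)-p(m|\mathbf b)|\le CK^{-c}.
$$
Since $p(m|\mathbf b,\mathbf z)$ is the true mechanism, (1) has expected error at most $CK^{-c}$.

In case ii), $\mathbf Z\ne\emptyset$ means that $Y\to M$ and $\mathbf B=\emptyset$. Then $\delta_M=0$, while the right side of (1) is at most $\|(\mu^1-\mu^0)k^0\|_1$ in absolute value. By (7) and the same Lipschitz comparison, its mean is at most $C/\sqrt{\log K}$.

**Lower bounds.** Give a $2\times2$ table the Dirichlet law with parameters $\tau p_*$, where $p_*$ has diagonal entries $3/8$ and off-diagonal entries $1/8$. Then $\mu\perp k$ and $\nu\perp h$.

Let $\Pi_\to$ be this law conditioned on all entries of $\mu$ and $k$ being at least $1/8$. Define $\Pi_\leftarrow$ in the same way from $\nu$ and $h$. Each conditioning preserves the corresponding independence and makes all cells at least $1/64$. By the exponential tail bounds for Beta variables, each removes probability at most $Ce^{-c\tau}$.

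Take $\tau=C_2\log K$ with $C_2$ large. Samples of $K$ tables from the two laws can then be coupled to coincide with probability tending to one. Under either law, $\sqrt\tau(p-p_*)$ converges to a Gaussian that is nondegenerate on the tables with sum zero. On the event that the samples coincide, any estimator satisfies
$$
|\hat\delta_M-\delta_M^\to|+|\hat\delta_M-\delta_M^\leftarrow|\ge|\delta_M^\to-\delta_M^\leftarrow| .\tag{9}
$$

For iv), let the table be that of $(M,Y)$. Then $\delta_M^\leftarrow=0$, while
$$
\sqrt\tau\,\delta_M^\to=\sqrt\tau\,\big(\mu^1(1)-\mu^0(1)\big)\big(k^0(1|1)-k^0(1|0)\big)
$$
converges in law to $N(0,1/8)$. Taking expectations in (9) shows that one of the two expected errors is at least $c/\sqrt\tau$.

For iii), let the table be that of $(M,W)$. In every group, let $Y=1$ with probability $3/4$ if $M=W$, and with probability $1/4$ otherwise. All cells are then at least $1/256$.

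For every $\mathbf B$ and $\mathbf b$, the probability $p(M=1|\mathbf b)$ is a smooth function of the $2\times2$ table. Its derivative at $p_*$ is nonzero, because rescaling the row $M=1$ rescales its odds. The Gaussian limit and Fatou's lemma give $\kappa\ge c/\tau$ in both models.

After the policy, the probability of $M=W$ tends to $3/4$ under $M\to W$ and to $1/2$ under $W\to M$. Hence $\delta_M^\to-\delta_M^\leftarrow\to1/8$ in probability. By (9), one of the two expected errors is at least $c$. ∎
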